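# A SHORT PROOF OF EXISTENCE AND CONSISTENCY IN TRIMMED CLUSTER ANALYSIS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the existence and strong consistency theorem of García-Escudero, Gordaliza, Matrán and Mayo-Iscar for trimmed clustering under eigenvalue-ratio restrictions (TCLUST). The trimmed objective is written as an integral of tail probabilities, to which Fatou's lemma applies. One subsequence argument then gives both parts of the theorem.

No empirical process theory, convergence of trimming thresholds or result on trimmed $k$-means is used. The assumption of a positive density turns out to be unnecessary.

**1. Introduction.** A clustering method defined by an optimization problem can be regarded as an estimator once two facts are known: the population problem has a solution, and the sample solutions approach it. For $k$-means, the basic result is due to Pollard [10]. Cuesta-Albertos, Gordaliza and Matrán [3] proved both facts for trimmed $k$-means, where a proportion $\alpha$ of the data is discarded.

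The problem is harder when each group has its own weight and scatter matrix, since the likelihood is then unbounded. García-Escudero, Gordaliza, Matrán and Mayo-Iscar [8] removed this obstacle by bounding the ratios between eigenvalues. Their main theorem, [8, Propositions 2 and 3], states existence and strong consistency for the resulting method. Its proof has seven lemmas, four of which are proved in the report [9]. It also uses the existence theorem of [3] and an argmax theorem from van der Vaart and Wellner [12].

Later work has mostly dealt with other criteria. Gallegos and Ritter [7] prove consistency for an untrimmed heteroscedastic classification model, and Coretto and Hennig [2] do so for constrained elliptical mixtures. Trapote-Reglero, García-Escudero and Mayo-Íscar [11] obtain the analogous theorem for a high-dimensional variant of TCLUST, again assuming a strictly positive density.

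Our proof rests on two observations. First, the trimmed objective has an expression in which neither the trimmed set nor its threshold appears, and which is visibly lower semicontinuous. Second, the centers need not be bounded in advance. A center that escapes to infinity along an asymptotically optimal sequence contributes nothing in the limit, so it can be put back *anywhere* and the result is a solution. This proves existence. If the solution is unique, it also shows that no center escapes, which proves consistency.

Several ingredients come from earlier work. The eigenvalue estimate (A.4) is that of [8, (A.7)–(A.9)]. Formula (2.4) is the familiar Choquet-integral form of a one-sided trimmed mean. Trimming functions, and the study of trimmed clustering along weakly convergent sequences, are found in [3] and in del Barrio et al. [4]. Lemma A.1 is a trimmed version of Fatou's lemma for weakly converging probabilities (see Feinberg, Kasyanov and Zadoianchuk [6]). Combining such a bound with convergence at one optimal parameter is the usual epi-convergence scheme (Dupačová and Wets [5]). Finally, a divergent center is moved to the origin in the finite-sample existence proof of [2, Theorem 1]. None of these results is assumed below.

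Section 2 states the problem and the results, and Section 3 compares the argument with that of [8]. The proofs are completed in the Appendix.

**2. The clustering problem and its trimmed objective.** Fix integers $k,p\ge1$ and constants $c\ge 1$ and $\alpha\in[0,1)$. Let $\Theta_c$ be the set of parameters $\theta=(\pi_j,\mu_j,\Sigma_j)_{j=1}^k$, where the weights $\pi_j\ge0$ sum to one, $\mu_j\in\mathbb R^p$, and the $\Sigma_j$ are symmetric positive definite matrices subject to the following restriction.

**(ER)** All eigenvalues of $\Sigma_1,\dots,\Sigma_k$ lie in $[m,cm]$, where $m$ is the smallest of them.

Put $D_j(x;\theta)=\pi_jf(x;\mu_j,\Sigma_j)$, where $f(\cdot;\mu,\Sigma)$ is the normal density. We use the convention $0\cdot\infty=0$.

**Robust clustering problem:** For a probability $P$ on $\mathbb R^p$, find the maximum of

$$
E_P\Big[\sum_{j=1}^k z_j(\cdot)\log D_j(\cdot;\theta)\Big] \tag{2.1}
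$$

over $\theta\in\Theta_c$ and Borel assignments $z_0,\dots,z_k:\mathbb R^p\to\{0,1\}$ with $\sum_{j=0}^kz_j=1$ and $E_Pz_0=\alpha$.

If $P$ has atoms, there may be no such assignment. The usual remedy [3] is to allow *relaxed* assignments, with values in $[0,1]$. We adopt it, but prove existence for 0–1 assignments as well. The nondegeneracy condition of [8] reads as follows.

**(PR)** $P(F)<1-\alpha$ for every set $F$ of at most $k$ points.

For a Borel function $g:\mathbb R^p\to(-\infty,\infty]$ that is bounded below, define its *trimmed integral*

$$
T_\alpha(g,P)=\inf\Big\{\int wg\,dP:\ 0\le w\le1,\ \int(1-w)\,dP=\alpha\Big\}. \tag{2.2}
$$

This is increasing in $g$, and

$$
T_\alpha(a+bg,P)=(1-\alpha)a+b\,T_\alpha(g,P)\qquad(a\in\mathbb R,\ b>0). \tag{2.3}
$$

PROPOSITION 1. *For $g\ge0$ and any $\alpha\in[0,1]$,*

$$
T_\alpha(g,P)=\int_0^\infty\big(P(g>t)-\alpha\big)_+\,dt. \tag{2.4}
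$$

*The infimum in (2.2) is attained. If $P$ has no atoms, it is attained by an indicator function.*

PROOF. Every admissible $w$ satisfies

$$
\int wg\,dP=\int_0^\infty\!\int_{\{g>t\}}w\,dP\,dt
\qquad\text{and}\qquad
\int_{\{g>t\}}w\,dP\ge\big(P(g>t)-\alpha\big)_+.
$$

Take $r\in[0,\infty]$ with $P(g>r)\le\alpha\le P(g\ge r)$. Let $w=1$ on $\{g<r\}$ and $w=0$ on $\{g>r\}$, and choose $w$ on $\{g=r\}$ so that $\int(1-w)\,dP=\alpha$. A constant will do there, and so will an indicator if $P$ has no atoms. For this $w$, the inner integral equals $P(g>t)-\alpha$ when $t<r$ and $0$ when $t\ge r$. So equality holds for every $t$. $\square$

Once $w=1-z_0$ is fixed, (2.1) is maximized by assigning each retained point to a group with the largest $D_j$. The problem is therefore to minimize $T_\alpha(\ell_\theta,P)$ over $\Theta_c$, where

$$
\ell_\theta(x)=-\log\max_{j}D_j(x;\theta)
$$

is finite, continuous and bounded below in $x$. Write

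$$
v=\inf_{\theta\in\Theta_c}T_\alpha(\ell_\theta,P),\qquad
\Theta^*=\{\theta\in\Theta_c:T_\alpha(\ell_\theta,P)=v\}.
$$

When $P$ has no atoms, Proposition 1 shows that $\Theta^*$ is the solution set for both kinds of assignment.

Let $P_n$ be the empirical measure of observations $x_1,\dots,x_n$, and let $\alpha_n=[n\alpha]/n$. Then $nT_{\alpha_n}(\ell_\theta,P_n)$ is the sum of the $n-[n\alpha]$ smallest values $\ell_\theta(x_i)$. A *sample solution* is a minimizer $\theta_n\in\Theta_c$ of this sum. We only use that $\alpha_n\to\alpha$, so the rounding is immaterial.

PROPOSITION 2 (Existence). *Under* (PR), *the maximum of (2.1) over $\Theta_c$ and relaxed assignments is attained. The same holds for 0–1 assignments whenever at least one such assignment exists.*

PROPOSITION 3 (Consistency). *Let $x_1,x_2,\dots$ be i.i.d. with law $P$. Suppose that* (PR) *holds and that $\Theta^*$ is bounded. Then, almost surely, sample solutions exist for all large $n$, and every choice of them satisfies $\operatorname{dist}(\theta_n,\Theta^*)\to0$.*

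*In particular, if $P$ has a density and the population solution $\theta_0$ is unique, then $\theta_n\to\theta_0$ almost surely.*

REMARK 1. These statements contain [8, Propositions 2 and 3], including the untrimmed case $\alpha=0$, and no moment condition has been added. For $k\ge2$, uniqueness is naturally meant up to the labels of the groups. Then $\Theta^*$ is finite, and Proposition 3 gives convergence after relabeling.

**3. A comparison with the original proof.** The table shows what replaces each step of [8].

| Task | In [8] | Here |
|---|---|---|
| Positive trimmed dispersion | Lemma A.2, through existence of trimmed $k$-means | Read off from (2.4) in the limit |
| Control of eigenvalues | Lemma A.1 (population) and Lemma A.4 (sample) | Done once, in (A.4) |
| Control of centers | Lemma A.3 (by renormalizing weights) and Lemma A.5 | Escaping centers are put back anywhere |
| Trimming thresholds | Lemma A.7 (uniform convergence, positive density) | Not needed |
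| Passage to the limit | Lemma A.6 (a Glivenko–Cantelli class) and an argmax theorem | Fatou's lemma and convergence for one fixed function |

Beyond elementary measure theory, we use the strong law of large numbers and the portmanteau theorem [1, Theorem 2.1]. The latter says that if $P_n\to P$ weakly, then $\liminf P_n(U)\ge P(U)$ for open $U$, and $P_n(B)\to P(B)$ for Borel $B$ with $P(\partial B)=0$.

## APPENDIX: PROOFS OF THE MAIN RESULTS

**A.1. Existence.** In the next two lemmas, $P_n$ is *any* sequence of probabilities converging weakly to $P$, and $\alpha_n$ is any sequence in $[0,1]$ converging to $\alpha$. The first lemma also allows $\alpha=1$.

LEMMA A.1. *Let $g_n,g:\mathbb R^p\to(-\infty,\infty]$ be Borel functions with a common lower bound, such that*

$$
\liminf_{n\to\infty,\ y\to x}g_n(y)\ge g(x)\qquad\text{for every }x. \tag{A.1}
$$

*Then $\liminf_n T_{\alpha_n}(g_n,P_n)\ge T_\alpha(g,P)$.*

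Condition (A.1) means that, for each $t<g(x)$, there is a neighborhood of $x$ on which $g_n>t$ for all large $n$.

PROOF. By (2.3), we may assume that the functions are nonnegative. Fix $t$, and let $U_N$ be the interior of $\bigcap_{n\ge N}\{g_n>t\}$. These open sets increase, and by (A.1) they cover $\{g>t\}$. Hence

$$
\liminf_nP_n(g_n>t)\ge\sup_N\liminf_nP_n(U_N)\ge\sup_NP(U_N)\ge P(g>t).
$$

Now apply Fatou's lemma in (2.4). $\square$

LEMMA A.2. *Assume* (PR), *and let $\theta_n=(\pi_j^n,\mu_j^n,\Sigma_j^n)_{j=1}^k\in\Theta_c$ satisfy*

$$
\limsup_nT_{\alpha_n}(\ell_{\theta_n},P_n)\le v<\infty. \tag{A.2}
$$

*Then $\Theta^*$ is nonempty. If $\Theta^*$ is bounded, a subsequence of $\theta_n$ converges to a point of $\Theta^*$.*

PROOF. Pass to a subsequence along which the weights converge, $\pi_j^n\to\pi_j$, and each center either converges or escapes to infinity. Say $\mu_j^n\to\mu_j$ for $j\in J$ and $\|\mu_j^n\|\to\infty$ for $j\notin J$. Put

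$$
d_n(x)=\min_{j\le k}\|x-\mu_j^n\|^2,\qquad d(x)=\min_{j\in J}\|x-\mu_j\|^2,
$$

with $d\equiv\infty$ if $J$ is empty. Then $d_n(y)\to d(x)$ as $n\to\infty$ and $y\to x$. Since $d$ has at most $k$ zeros, (PR) gives $P(d>0)>\alpha$, so $T_\alpha(d,P)>0$ by (2.4). By Lemma A.1, there is a constant $h$ such that

$$
T_{\alpha_n}(d_n,P_n)\ge h>0\qquad\text{for large }n. \tag{A.3}
$$

Let $m_n$ be the smallest eigenvalue of the matrices $\Sigma_j^n$. By (ER),

$$
D_j(x;\theta_n)\le m_n^{-p/2}\exp\big(-d_n(x)/(2cm_n)\big)\qquad\text{for all }j.
$$

Taking logarithms and using (2.3) and (A.3), we get, for large $n$,

$$
T_{\alpha_n}(\ell_{\theta_n},P_n)\ge(1-\alpha_n)\frac p2\log m_n+\frac{h}{2cm_n}. \tag{A.4}
$$

The right side tends to $+\infty$ along any subsequence with $m_n\to0$ or $m_n\to\infty$. By (A.2), $m_n$ therefore stays in a compact subset of $(0,\infty)$. Hence the $\ell_{\theta_n}$ have a common lower bound and, along a further subsequence, $\Sigma_j^n\to\Sigma_j$ for all $j$. The limits are positive definite and satisfy (ER).

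Now choose **arbitrary** points $\mu_j$ for $j\notin J$, and set $\theta=(\pi_j,\mu_j,\Sigma_j)_{j=1}^k\in\Theta_c$. As $n\to\infty$ and $y\to x$, the value $D_j(y;\theta_n)$ tends to $D_j(x;\theta)$ if $j\in J$, and to $0\le D_j(x;\theta)$ otherwise. So (A.1) holds for $\ell_{\theta_n}$ and $\ell_\theta$. Lemma A.1 and (A.2) give $T_\alpha(\ell_\theta,P)\le v$, that is, $\theta\in\Theta^*$.

If some index lay outside $J$, the free choice of its center would make $\Theta^*$ unbounded. So, when $\Theta^*$ is bounded, $J=\{1,\dots,k\}$ and the subsequence converges to $\theta$. $\square$

PROOF OF PROPOSITION 2. If $v=\infty$, every $\theta$ is optimal. Otherwise, apply Lemma A.2 to a minimizing sequence, with $P_n=P$ and $\alpha_n=\alpha$. Proposition 1 supplies optimal assignments, which are 0–1 if $P$ has no atoms. The remaining case, in which atoms are present and may not be split, is treated in Section A.3. $\square$

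**A.2. Consistency.** We return to the empirical measures $P_n$. Almost surely they converge weakly to $P$, by the strong law applied to the distribution functions at rational points. What is left is to check (A.2).

PROOF OF PROPOSITION 3. By Proposition 2, we may fix $\theta_0\in\Theta^*$. We have $v<\infty$, since otherwise $\Theta^*=\Theta_c$ would be unbounded. Put $g=\ell_{\theta_0}-\inf\ell_{\theta_0}\ge0$. We claim that, almost surely,

$$
\limsup_nT_{\alpha_n}(g,P_n)\le T_\alpha(g,P). \tag{A.5}
$$

If $\alpha=0$, the strong law gives $T_{\alpha_n}(g,P_n)\le\int g\,dP_n\to\int g\,dP=T_0(g,P)$. Suppose that $\alpha>0$. As $g$ is continuous, $P_n(g>t)\to P(g>t)$ whenever $P(g=t)=0$, hence for all but countably many $t$. Choose such a $t_0$ with $P(g>t_0)<\alpha$. For large $n$ we have $P_n(g>t_0)<\alpha_n$, so the integrands in (2.4) vanish beyond $t_0$. Bounded convergence on $[0,t_0]$ gives (A.5).

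Fix an outcome for which $P_n\to P$ weakly and (A.5) holds. For large $n$, $P_n$ satisfies (PR) at level $\alpha_n$. Otherwise, suitable centers would give $T_{\alpha_n}(d_n,P_n)=0$ along a subsequence, contrary to the argument for (A.3), which did not use (A.2). So sample solutions $\theta_n$ exist by Proposition 2. Their optimality, (A.5) and (2.3) give

$$
\limsup_nT_{\alpha_n}(\ell_{\theta_n},P_n)\le\limsup_nT_{\alpha_n}(\ell_{\theta_0},P_n)\le v.
$$

By Lemma A.2, every subsequence of $\theta_n$ has a further subsequence converging to a point of $\Theta^*$. Thus $\operatorname{dist}(\theta_n,\Theta^*)\to0$. The last assertion follows because a law with a density satisfies (PR). $\square$

**A.3. Atoms and ties.** This section checks that the results do not depend on the convention adopted for atoms and ties. It is not used in Section A.2.

*Existence when atoms may not be split.* Suppose that some indicator is admissible in (2.2), and let $T^\circ(g)$ be the infimum over admissible indicators. It is increasing in $g$, satisfies (2.3), and is at least $T_\alpha(g,P)$. We show that, for $g_n,g$ as in Lemma A.1, some admissible indicator $w$ satisfies

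$$
\int wg\,dP\le\liminf_nT^\circ(g_n). \tag{A.6}
$$

This gives Lemma A.1 for $T^\circ$ with $P$ and $\alpha$ fixed. With $g_n=g=\ell_\theta$, it also shows that $T^\circ(\ell_\theta)$ is attained. The proofs of Lemma A.2 and Proposition 2 then apply unchanged to $T^\circ$.

To prove (A.6), assume $g_n,g\ge0$. Write $P=\sum_aP\{a\}\delta_a+qQ$, where $a$ runs over the atoms, $q\ge0$, and $Q$ is a probability without atoms. Take admissible indicators $w_n$ with $\int w_ng_n\,dP\le T^\circ(g_n)+1/n$. By diagonal extraction, pass to a subsequence along which $T^\circ(g_n)$ tends to its lower limit, $w_n(a)\to w(a)\in\{0,1\}$ at each atom, and $\beta_n:=\int(1-w_n)\,dQ\to\beta$.

Off the atoms, let $w$ be an indicator attaining $T_\beta(g,Q)$. Dominated convergence over the atoms gives $\int(1-w)\,dP=\alpha$. Fatou's lemma for the sum and Lemma A.1 for $Q$ give

$$
\int wg\,dP\le\liminf_n\Big[\sum_aw_n(a)g_n(a)P\{a\}+q\,T_{\beta_n}(g_n,Q)\Big]\le\liminf_n\int w_ng_n\,dP.
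$$

This proves (A.6). $\square$

*Consistency when ties are retained.* The sample criterion written in [8, (2.7)] keeps all observations tied at the trimming threshold. It equals $-T_{\alpha_n(\theta)}(\ell_\theta,P_n)$, where $|\alpha_n(\theta)-\alpha|$ is at most the proportion of tied observations. These lie on at most $k$ quadrics.

If $P$ has a density, then almost surely no quadric contains $(p+1)(p+2)/2$ sample points. Indeed, the determinant of the monomials of degree at most two, evaluated at that many points, is a nonzero polynomial. Hence $\alpha_n(\theta)\to\alpha$ uniformly in $\theta$. The proof in Section A.2 then applies to maximizers of this criterion, with levels $\alpha_n(\theta_n)$ in (A.2) and $\alpha_n(\theta_0)$ in (A.5). $\square$
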